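# Entropies induced by noise and positivity in Kullback–Leibler deconvolution

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Joint Kullback–Leibler regularization converges to the maximum entropy solution when its parameter $\alpha$ tends to zero slowly enough. This paper examines smaller parameters, down to the maximum likelihood case $\alpha=0$. The setting is deconvolution on the $D$-dimensional torus from Poisson counts with exposure $n$. The solution and the kernel are positive and continuous, and the kernel suppresses at most finitely many frequencies. For transfer functions that are asymptotically homogeneous of degree $-a$, with $a>D$, the approximations with $\alpha\to0$ are shown to converge in $L^1$, in probability, if and only if $\alpha n^{2a/(2a+D)}\to\infty$. At and below this threshold, the noise and the positivity constraint generate a regularizor of their own. In particular, maximum likelihood converges weakly to the solution that maximizes a weighted Rényi entropy of order $2D/(2a+D)$, and its Kullback–Leibler error in the data space has an exact asymptotic constant. For Gaussian-type kernels in one dimension, along a set of exposures of logarithmic density one, it converges weakly to the solution of maximal Burg entropy.

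KEY WORDS: ill-posed problems; Kullback–Leibler distance; maximum likelihood; Rényi entropy; Burg entropy; stochastic homogenization

## 1. INTRODUCTION

Our subject is the equation

$$Ax=k*x=y,\qquad x\ge0 \tag{1}$$

on the torus $\mathbb T=\mathbb R^D/\mathbb Z^D$, where $k$ is a positive kernel. Resmerita and Anderssen [1] proposed to solve positive equations from perturbed data $y^\delta$ by minimizing

$$d(y^\delta,Ax)+\alpha\, d(x,x^*) \tag{2}$$

where $d$ is the Kullback–Leibler functional (*KL-functional*) and $x^*$ is a prior estimate. They proved that, if $d(y^\delta,y)\le\delta^2$, $\alpha\to0$ and $\delta^2/\alpha\to0$, the minimizers converge in $L^1$ to the solution of (1) closest to $x^*$ in the sense of $d$. They also remarked that such functionals regularize implicitly, by restricting the admissible functions, and asked whether a different entropy would be a more suitable regularizor.

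It is shown below that these two matters are linked. For count data, the restriction $x\ge0$ itself acts as an entropy penalty, and the kernel determines which entropy it is.

Let $Y_n$ be the Poisson counts collected during an exposure $n$, divided by $n$. Put

$$G_n(u)=\int u\,dt-\int\ln(1+u/y)\,dY_n$$

if $y+u>0$ on $\mathbb T$, and $G_n(u)=+\infty$ otherwise. The form of (2) appropriate to these data is

$$\mathscr F_n(x)=G_n(Ax-y)+\alpha_n d(x,x^*),\qquad \alpha_n\ge0 \tag{3}$$

The unknown $y$ enters only through an additive constant. Let $x_n$ be any minimizer of (3) over the non-negative measures. For $\alpha_n=0$, it is a maximum likelihood estimator.

Assume that $k$, $x^*$ and one solution of (1) are positive and continuous, and that $\hat k$ has at most finitely many zeros. Suppose first that $\hat k$ is asymptotically homogeneous of degree $-a$, with $a>D$, and set

$$\varepsilon_n=n^{-2a/(2a+D)},\qquad p=\frac{2D}{2a+D} \tag{4}$$

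The following holds for $\alpha_n\to0$, with convergence understood in probability.

(i) The approximations converge in $L^1$ if and only if $\alpha_n/\varepsilon_n\to\infty$. The limit is then the maximum entropy solution.

(ii) If $\alpha_n/\varepsilon_n\to\lambda<\infty$, they converge weakly to the solution that minimizes a new, strictly convex functional $\mathscr R_\lambda$.

(iii) If $\lambda=0$, and in particular for maximum likelihood, the weak limit solves

$$\max\int x^p\,y^{-p/2}\,dt\quad\text{subject to } Ax=y,\ x\ge0 \tag{5}$$

When $A$ is not injective, all solutions of (1) generate the same data distribution. Nevertheless, maximum likelihood selects one of them. The reason is that a larger local density can carry larger oscillations without becoming negative, and can therefore fit more of the noise. The effect is present for injective $A$ as well. There it determines the exact size of the error and the limit of the back-projected residual.

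For Gaussian-type kernels in one dimension, along a set of exposures of logarithmic density one, the objective in (5) is replaced by $\int\ln x\,dt$. Maximum likelihood then selects the solution that minimizes the reversed functional $d(1,x)$.

Section 2 reviews related work, and Section 3 gives the assumptions and basic estimates. The induced regularizor is constructed in Section 4. Statements (i)–(iii) and the exact rates are proved in Section 5. Gaussian-type kernels are treated in Section 6.

## 2. THE CHOICE OF ENTROPY

### 2.1. Motivation: axioms and prior distributions

Entropies are usually justified by consistency axioms [2, 3] or by a prior distribution on the object [4]. The Boltzmann–Shannon entropy, Burg's entropy [5] and power functions have all been used in image restoration, and are compared in [6]. In these approaches the entropy is supplied by the user. In (5) it arises from the likelihood and the constraint alone.

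### 2.2. Entropic regularization and Poisson data

Convergence rates for entropy penalties with a quadratic residual were obtained in [7, 8]. The penalty $d(x^*,\cdot)$ was combined with a KL residual in [9], and rates for Poisson data were derived in [10]. The convergence theorems in [1, 7, 8, 10] give sufficient conditions on $\alpha$, under which the penalty dominates the noise.

### 2.3. Regularization by positivity

The regularizing effect of positivity has been studied for sparse objects [11, 12] and for the number of atoms of a fitted mixture [13]. Pouchol and Verdier [14, 15] showed that unpenalized minimizers are typically singular once the data leave the image of the positive cone. We identify the weak limit of such minimizers.

Upper bounds on the maximum likelihood error for Laplace mixtures on the line are given in [16]. Exact constants are known for the Grenander estimator of a monotone density, through Brownian motion with parabolic drift; see [17] and its references. We know of no earlier selection principle like (5).

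### 2.4. The homogenization connection

The fitted oscillations have a length scale that tends to zero, so the limit is a problem of stochastic homogenization [18]. The use of primal and dual cell problems is familiar from that theory [19]. The scaling that produces a power of the density resembles Zador's argument in quantization [20]. Here the operator is non-local, the forcing is a Poisson noise, and the test functions must be joined without losing positivity. Two further classical tools are the majorant principle for Fourier coefficients [21, Chapter 7] and Szegő's theorem [22].

## 3. NOTATIONS, ASSUMPTIONS AND PRELIMINARY RESULTS

**3.1.** We write $\hat f(m)=\int e^{-2\pi i m\cdot t}f(t)\,dt$ and use the maximum norm $|m|$ on frequencies. The $L^2$ norm is $\|\cdot\|$, the $L^1$ or total variation norm is $\|\cdot\|_1$, and $\langle\cdot,\cdot\rangle$ is the usual pairing. Weak convergence of measures is tested against continuous functions. With $h(v)=v\ln v-v+1$,

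$$d(x,\rho)=\int\rho\,h(x/\rho)\,dt$$

and $d(x,\rho)=+\infty$ if $x$ is not absolutely continuous. We use $0\cdot\infty=0$. The integrand is sublinear in $(x,\rho)$. For positive continuous $\rho$, the function $d(\cdot,\rho)$ is weakly lower semicontinuous. Limits of random quantities are limits in probability.

**3.2.** The standing assumptions are:

(A1) The kernel $k$ is continuous and strictly positive, $\int k=1$, and $Z=\{m:\hat k(m)=0\}$ is finite, possibly empty.

(A2) The prior $x^*$ and some solution $\bar x$ of (1) are continuous and strictly positive.

(A3) The measure $nY_n$ is a Poisson point process with intensity $ny$.

Until the end of Section 5 we also assume:

(A4) $\hat k(m)=\sigma(m)(1+o(1))$ as $|m|\to\infty$. Here $\sigma$ is continuous and zero-free on $\mathbb R^D\setminus\{0\}$, $\sigma(-\xi)=\overline{\sigma(\xi)}$, and $\sigma$ is positively homogeneous of degree $-a$, with $a>D$.

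Let $P_Z$ be the projection onto the frequencies in $Z$. For positive continuous $\rho$, let $\mathscr S(\rho)$ be the set of non-negative measures $\rho'$ with $A\rho'=A\rho$. It is a compact convex subset of the finite-dimensional space $\rho+\ker A$. Its relative interior consists of its strictly positive elements, and all its elements have the same mass. We write $\mathscr S=\mathscr S(\bar x)$.

*Remarks*

Periodized Laplace kernels and Matérn kernels of order $a>D$ satisfy (A4). Non-injective examples are obtained by mixing such a kernel with a sufficiently large uniform component and deleting any finite symmetric set of non-zero frequencies. Orders $a\le D$ and infinite-dimensional null spaces are not covered.

By weak compactness, (3) has a minimizer whenever $Y_n\ne0$, an event whose probability tends to one.

**3.3.** The length scale of the oscillations is $\ell=n^{-1/(2a+D)}$, so that $\varepsilon_n=\ell^{2a}$. Fix $s$ with $D/2<s<a-D/2$, and define

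$$\|f\|_{\pm s}^2=\sum_m(1+\ell|m|)^{\pm2s}|\hat f(m)|^2,\qquad U_\rho(x)=\ell^{-a}A(x-\rho)$$

Positivity forces $U_\rho(x)$ to be regular on the scale $\ell$.

*Lemma*

Let $\rho$ be continuous, $x\ge0$ and $U=U_\rho(x)$. Then, with constants independent of $x$ and $\ell\le1$,

$$\|U\|_s\le C(1+\|U\|),\qquad \sum_{|m|\le L/\ell}|\hat x(m)-\hat\rho(m)|^2\le C_L(1+\|U\|)^2$$

*Proof*

Let $K=\lceil1/\ell\rceil$ and $w(m)=\prod_i(1-|m_i|/2K)_+$. These are the coefficients of a Fejér kernel $F\ge0$. For every $m_0$,

$$\sum_m w(m-m_0)|\hat x(m)|^2=\iint e^{-2\pi im_0\cdot(t-t')}F(t-t')\,dx\,dx\le\sum_m w(m)|\hat x(m)|^2$$

If $|m|<2K$ and $m\notin Z$, then $|\hat k(m)|\ge c\ell^a$, so $|\hat x(m)-\hat\rho(m)|\le C|\hat U(m)|$. If $m\in Z$, then $|\hat x(m)|\le\hat x(0)\le C+|\hat U(0)|$. Hence, for every $m_0$,

$$\sum_{|m-m_0|\le K}|\hat x(m)-\hat\rho(m)|^2\le C(1+\|U\|)^2$$

This gives the second estimate. For $|m|>K$ one has $\ell^{-a}|\hat k(m)|\le C(1+\ell|m|)^{-a}$. Summing over boxes of side $K$ gives the first estimate, because $2a-2s>D$. □

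**3.4.** Introduce the rescaled noise and the quadratic functional

$$\Xi=\ell^{-a}\,\frac{Y_n-y}{y},\qquad Q_n(U)=\frac12\int\frac{U^2}{y}\,dt-\langle\Xi,U\rangle$$

*Lemma*

Let $\rho$ be positive and continuous, and let $L>0$.

(i) $\mathbb E\|\Xi\|_{-s}^2\le C$. If $\|f\|^2+\|f\|_\infty\le L\ell^{-D}$, then $\mathbb E\langle\Xi,f\rangle^4\le C_L$.

(ii) $\varepsilon_n^{-1}G_n(\ell^aU)-Q_n(U)\to0$, uniformly over $U=U_\rho(x)$ with $x\ge0$ and $\|U\|\le L$.

(iii) The supremum of $\|U\|_s$ over those $U=U_\rho(x)$, $x\ge0$, for which $Q_n(U)\le L$ or $\varepsilon_n^{-1}G_n(\ell^aU)\le L$, is $O_P(1)$.

*Proof*

(i) The second and fourth cumulants of $\langle\Xi,f\rangle$ are $\ell^D\int f^2/y$ and $\ell^{2a+3D}\int f^4/y^3$. Both claims follow, the first because $s>D/2$.

(ii) With $\psi(v)=v-\ln(1+v)$,

$$\varepsilon_n^{-1}G_n(\ell^aU)=\ell^{-2a}\int\psi(\ell^aU/y)\,dY_n-\langle\Xi,U\rangle$$

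By Lemma 3.3, $\|U\|_s$ is bounded, and $\sum|\hat U(m)|\le C\ell^{-D/2}\|U\|_s$. Thus $\ell^a\|U\|_\infty\to0$ and $\|U^2\|_s\le C\ell^{-D/2}$. Since $y\in H^a$ is positive, $1/y\in H^a$. Hence $\sum(1+|m|)^s|\widehat{(1/y)}(m)|<\infty$, and multiplication by $1/y$ is bounded for $\|\cdot\|_s$, uniformly in $\ell$. The first term above is therefore $1+o(1)$ times

$$\frac12\int(U/y)^2\,dY_n=\frac12\int\frac{U^2}{y}\,dt+\frac{\ell^a}2\langle\Xi,U^2/y\rangle$$

The last summand is $O_P(\ell^{a-D/2})$.

(iii) By Lemma 3.3,

$$Q_n(U)\ge c\|U\|^2-C\|\Xi\|_{-s}(1+\|U\|) \tag{6}$$

This proves the claim for $Q_n$. By (ii), $\varepsilon_n^{-1}G_n(\ell^aU)>L$ wherever $\|U\|=L'$, with probability as close to one as desired if $L'$ and $n$ are large. Since $G_n$ is convex and $G_n(0)=0$, the same holds wherever $\|U\|>L'$. □

## 4. EXISTENCE AND FORM OF THE INDUCED REGULARIZOR

**4.1.** *The cell problem.* Let $S$ be the Fourier multiplier $\sigma(j)$ on $\mathbb T$, with $\sigma(0)=0$. For $r,w,R>0$, $\lambda\ge0$ and a distribution $\omega$, define

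$$e(r,w,\lambda,R;\omega)=\inf_X\left\{\frac{\|U\|^2}{2w}-\langle\omega,U\rangle+\lambda r\int h(X)\right\},\qquad U=rR^aSX \tag{7}$$

where $X$ runs over the non-negative trigonometric polynomials of mean one.

For $\omega\in L^2$ one has $-w\|\omega\|^2/2\le e\le0$, and only those $X$ with $\|U\|\le2w\|\omega\|$ matter. Write the functional as $c_1\|SX\|^2-c_2\langle\omega,SX\rangle+c_3\int h(X)$. Its infimum is locally Lipschitz in $(c_1,c_2,\omega)$, uniformly in $c_3$. In $c_3\ge0$ it is concave, non-decreasing and upper semicontinuous. Thus $e$ is jointly continuous for $\omega\in L^2$. It is also convex in $r$, since the functional is jointly convex in $(r,rX)$.

Let $W$ be standard Gaussian white noise on $\mathbb T$, and put

$$\Gamma(R,\lambda)=-\mathbb E\,e(1,1,\lambda,R;R^{-D/2}W)$$

The proof of Lemma 3.3 applies to (7) with $\ell=1/R$. Hence (6) holds there too, and $0\le\Gamma(R,\lambda)\le C$ for $R\ge1$. Comparing the coefficients $c_1,c_2,c_3$ gives the scaling identity

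$$\mathbb E\,e\big(r,w,\lambda,R;(wR^D)^{-1/2}W\big)=-b\,\Gamma(Rb^{1/D},\lambda r/b),\qquad b=(r^2/w)^{p/2} \tag{8}$$

This identity is the source of the exponent $p$.

**4.2.** *Joining cells.* Let $\chi$ be the convolution of the indicator of $[0,1)^D$ with a Schwartz probability density whose Fourier transform is supported in $|\xi|\le B$. Then $0\le\chi\le1$, and the integer translates of $\chi$ sum to one. We take these densities to be dilates of a single one, so that the integral $\tau_B$ of $\chi$ outside $[0,1)^D$ tends to zero as $B\to\infty$.

For an integer $N$ and $q\in\{0,\dots,N-1\}^D$, let $\chi_q(t)=\sum_{i\in\mathbb Z^D}\chi(N(t+i)-q)$. For a family $f=(f_q)$ of functions on $\mathbb T$, define

$$\mathcal Tf(t)=\sum_q\chi_q(t)f_q(Nt)$$

The average over $q$ is denoted by $\operatorname{av}$.

*Lemma*

(i) $\int\chi_q(t)f_q(Nt)\,dt=N^{-D}\int f_q$. If $w>0$ is continuous and $H\ge0$ is convex, then, uniformly in $f$ as $N\to\infty$,

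$$\int wH(\mathcal Tf)\le(1+o(1))\operatorname{av}\,w(q/N)\int H(f_q)$$

(ii) If the $f_q$ are trigonometric polynomials and $\mu,\nu$ are Fourier multipliers, then

$$\|\mu\mathcal Tf-\mathcal T(\nu f)\|^2\le C_B\sum_j\ \sup_{|m/N-j|\le B}|\mu(m)-\nu(j)|^2\ \operatorname{av}|\hat f_q(j)|^2$$

*Proof*

(i) The identity follows by unfolding the integral. For the inequality, apply Jensen's inequality and unfold again. Then use that $\sum_i\chi(v+i)\,w((v+i+q)/N)-w(q/N)\to0$, uniformly in $q$ and $v\in[0,1)^D$.

(ii) One has

$$\widehat{\mathcal Tf}(m)=\sum_j\hat\chi(m/N-j)F_j(m),\qquad F_j(m)=\operatorname{av}\,\hat f_q(j)e^{-2\pi im\cdot q/N} \tag{9}$$

For each $m$, at most $(2B+1)^D$ indices $j$ contribute. For each $j$, the contributing $m$ meet each residue class modulo $N$ at most $(2B+1)^D$ times. Finally, $|\hat\chi|\le1$ and $\sum_{m\bmod N}|F_j(m)|^2=\operatorname{av}|\hat f_q(j)|^2$. The Cauchy–Schwarz inequality completes the proof. □

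**4.3.** The next result computes how much noise can be fitted by oscillations around a prescribed profile $\rho$, which need not solve (1).

*Proposition*

For every $\lambda\ge0$, the limit $\Theta(\lambda)=\lim_{R\to\infty}\Gamma(R,\lambda)$ exists. Put

$$\Phi_\lambda(r,w)=b\,\Theta(\lambda r/b),\qquad b=(r^2/w)^{p/2},\qquad \Phi_\lambda(0,w)=0$$

If $\rho$ is positive and continuous, and $0\le\lambda_n\to\lambda$, then

$$m_n(\rho):=\inf_{x\ge0,\ P_Z(x-\rho)=0}\big\{Q_n(U_\rho(x))+\lambda_nd(x,\rho)\big\}\ \longrightarrow\ -\int\Phi_\lambda(\rho,y)\,dt$$

*Proof*

*Step 1: smoothing the noise.* Let $\varphi$ be a smooth even probability density supported in the unit ball, and let $\varphi_\eta=\eta^{-D}\varphi(\cdot/\eta)$. For $0<\eta\le1$, put $\zeta=\varphi_{\eta\ell}*\Xi$. Let $m_n^\eta$ be the infimum obtained on replacing $\Xi$ by $\zeta$.

Both infima may be restricted to points where the functional is non-positive. By (6), $\|U\|_s\le C(1+\|\Xi\|_{-s})$ at such points. Therefore, for a fixed $0<\kappa<\min(2,2s-D)$,

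$$\mathbb E|m_n(\rho)-m_n^\eta|\le C\big(\mathbb E\|\Xi-\zeta\|_{-s}^2\big)^{1/2}\le C\eta^{\kappa/2} \tag{10}$$

where we used $|1-\hat\varphi(\xi)|^2\le C|\xi|^\kappa$. The same estimate controls the replacement of $W$ by $\varphi_{\eta/R}*W$ in (8), uniformly for $R\ge1$ and for $r,w$ in compact subsets of $(0,\infty)$. We keep $\eta$ fixed until Step 5.

*Step 2: independent cells.* Let $R\ge4$, $N=\lfloor1/(R\ell)\rfloor$ and $R_n=1/(N\ell)$, so that $R_n\to R$. Restrict $\Xi$ to the cube $(q+[0,1)^D)/N$, extend it with period $1/N$, and convolve with $\varphi_{\eta\ell}$. Write the result as $\omega_q(Nt)$.

The $\omega_q$ are independent, and

$$\mathbb E|\hat\omega_q(j)|^2\le CR^{-D}|\hat\varphi(\eta j/R_n)|^2 \tag{11}$$

By Lemma 3.4(i), the pointwise fourth moments of $\zeta$ and $\omega_q$ are at most $C_\eta$. Also, $\omega_q(Nt)=\zeta(t)$ in the $q$th cube, except within distance $\eta\ell$ of its boundary. Consequently,

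$$\Delta^2:=\sum_q\int\chi_q(t)\,|\zeta(t)-\omega_q(Nt)|^2dt\quad\text{satisfies}\quad \mathbb E\Delta^2\le C_\eta(\tau_B+1/R)$$

We shall use a frequency cut-off $M>B$. Let $P_{<M}$ and $P_{\ge M}$ be the corresponding projections. Call a quantity *negligible* if it tends to zero in probability when upper limits are taken successively as $n\to\infty$, $R\to\infty$, $M\to\infty$ and $B\to\infty$. Thus $\Delta$ is negligible, and so is $\operatorname{av}\|P_{<M}\omega_q\|^2$, by (11). The quantities $\operatorname{av}\|\omega_q\|^4$ and $\|\zeta\|^2$ have bounded expectations.

By (A4) and the homogeneity of $\sigma$,

$$\ell^{-a}\hat k(m)=R_n^a\sigma(j)(1+o_M(1))\qquad\text{if } |j|\ge M,\ |m/N-j|\le B \tag{12}$$

where $o_M(1)\to0$ as $M\to\infty$ with $B$ fixed.

Let $y_q=y(q/N)$. Choose $\rho_q=\rho(q/N)-o(1)$, uniformly in $q$, such that $\sum_q\rho_q\chi_q\le\rho$. Put $e_q=e(\rho_q,y_q,\lambda_n,R_n;\omega_q)$. The next two steps show that $m_n^\eta-\operatorname{av}e_q$ is negligible.

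*Step 3: the upper bound.* Choose $X_q$ at which the cell functional is at most $\min(0,e_q+1/n)$. The corresponding $U_q$ satisfies $\|U_q\|\le C\|\omega_q\|$. Hence

$$\theta_q:=\sum_{0<|j|<M}|\hat X_q(j)|\le C_MR^{-a}\|\omega_q\|$$

We remove the low frequencies by setting

$$f_q=\frac{P_{\ge M}X_q}{1+\theta_q},\qquad U_q'=\rho_qR_n^aSf_q=\frac{P_{\ge M}U_q}{1+\theta_q}$$

The function $1+f_q$ is a convex combination of $X_q$, with weight $1/(1+\theta_q)$, and of a function with values in $[0,2]$. Therefore $1+f_q\ge0$ and $h(1+f_q)\le h(X_q)+\theta_q$. The value of the cell functional at $1+f_q$ is thus at most

$$e_q+1/n+\big(\|P_{<M}\omega_q\|+\theta_q\|\omega_q\|\big)\|U_q\|+C\theta_q \tag{13}$$

The terms following $e_q$ have a negligible average.

Now put $x=\rho+\mathcal T(\rho_qf_q)$. It can be written as

$$x=\Big(\rho-\sum_q\rho_q\chi_q\Big)+\sum_q\rho_q\chi_q\,(1+f_q(Nt))$$

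So $x\ge0$, and sublinearity gives $d(x,\rho)\le\operatorname{av}\rho_q\int h(1+f_q)$. By (9), the spectrum of $x-\rho$ lies in $|m|\ge N(M-B)$. Hence $P_Z(x-\rho)=0$ for large $n$.

By (12) and Lemma 4.2(ii), $\|U_\rho(x)-\mathcal TU'\|$ is negligible. By Lemma 4.2(i) and the Cauchy–Schwarz inequality,

$$\int\frac{(\mathcal TU')^2}{y}\le(1+o(1))\operatorname{av}\frac{\|U_q'\|^2}{y_q},\qquad \big|\langle\zeta,\mathcal TU'\rangle-\operatorname{av}\langle\omega_q,U_q'\rangle\big|\le\Delta\big(\operatorname{av}\|U_q'\|^2\big)^{1/2}$$

Together with (13), this shows that $m_n^\eta\le\operatorname{av}e_q+{}$negligible.

*Step 4: the lower bound.* If $\lambda_n>0$, put $H(g)=\lambda_n(e^{-g/\lambda_n}-1)+g$. If $\lambda_n=0$, put $H(g)=g$ for $g\ge0$ and $H(g)=+\infty$ otherwise. Then $H$ is convex, $H(g)\ge\max(0,|g|-\lambda_n)$, and

$$\lambda_nh(v)\ge-g(v-1)-H(g),\qquad v\ge0 \tag{14}$$

Taking Fejér means shows that the infimum defining $e_q$ is unchanged if $X$ runs over all probability measures. Let $\omega_q^\circ=\omega_q-\hat\omega_q(0)$. Then

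$$\frac{\|U\|^2}{2y_q}-\langle\omega_q,U\rangle=\sup_V\Big\{\langle V,U\rangle-\frac{y_q}2\|\omega_q^\circ+V\|^2\Big\}$$

where $V$ runs over the real trigonometric polynomials of mean zero. The resulting function of $(X,V)$ is concave in $V$, and convex and lower semicontinuous in $X$, which ranges over a compact convex set. By the minimax theorem [23], the infimum and supremum can be interchanged. Choose $V_q$ within $1/n$ of the outer supremum.

Let $g_q^\circ=R_n^aS^*V_q$. The minimum of $\langle g_q^\circ,X\rangle+\lambda_n\int h(X)$ over probability measures is $-c_q$. Here $c_q=\lambda_n\ln\int e^{-g_q^\circ/\lambda_n}$ if $\lambda_n>0$, and $c_q=-\min g_q^\circ$ if $\lambda_n=0$. For $g_q=g_q^\circ+c_q$ one has $\int H(g_q)=c_q$. Hence

$$\rho_q\int H(g_q)+\frac{y_q}2\|\omega_q^\circ+V_q\|^2\le-e_q+1/n \tag{15}$$

In particular, $\|g_q\|_1+\|V_q\|^2\le C(1+\|\omega_q\|^2)$.

Put $g=\mathcal T(g_q)$ and $V=\mu g$, where $\mu(m)=\ell^a/\overline{\hat k(m)}$ outside $Z$ and $\mu=0$ on $Z$. If $P_Z(x-\rho)=0$ and $U=U_\rho(x)$, then $\langle g,x-\rho\rangle=\langle V,U\rangle$. Applying (14) and minimizing over $U\in L^2$ gives

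$$m_n^\eta\ge-\frac12\int y(\zeta+V)^2-\int\rho H(g) \tag{16}$$

Apply Lemma 4.2(ii) with $\nu(j)=R_n^{-a}/\overline{\sigma(j)}$ and $\nu(0)=0$, so that $\nu g_q=V_q$. For $|j|\ge M$ use (12). For $|j|<M$, both multipliers are at most $C_{B,M}R^{-a}$, and $|\hat g_q(j)|\le\|g_q\|_1$. This yields

$$\|V-\mathcal T(V_q)\|^2\le C_B\,o_M(1)\operatorname{av}\|V_q\|^2+C_{B,M}R^{-2a}\operatorname{av}\|g_q\|_1^2$$

which is negligible. So is $\|\zeta-\mathcal T(\omega_q^\circ)\|\le\Delta+(\operatorname{av}|\hat\omega_q(0)|^2)^{1/2}$. We may therefore replace $\zeta+V$ in (16) by $\mathcal T(\omega_q^\circ+V_q)$. Lemma 4.2(i) and (15) then give $m_n^\eta\ge\operatorname{av}e_q-{}$negligible.

*Step 5: passage to the limit.* The $e_q$ are independent with bounded second moments, so $\operatorname{av}(e_q-\mathbb Ee_q)\to0$ as $n\to\infty$.

If $q/N\to t$, then $\omega_q$ converges in law in $L^2$ to $(y(t)R^D)^{-1/2}\varphi_{\eta/R}*W$. Indeed, its Fourier coefficients are compensated Poisson integrals with jumps $O(\ell^a)$ and the required limiting covariances, while (11) gives tightness. Continuity of $e$ and the moment bounds imply convergence of $\mathbb Ee_q$. By dominated convergence,

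$$\operatorname{av}e_q\to\int\mathbb E\,e\big(\rho(t),y(t),\lambda,R;(y(t)R^D)^{-1/2}\varphi_{\eta/R}*W\big)\,dt$$

Remove $\eta$ on both sides by Step 1, and use (8) with $b=(\rho^2/y)^{p/2}$. For every $\delta>0$, we obtain

$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb P\left(\Big|m_n(\rho)+\int b\,\Gamma(Rb^{1/D},\lambda\rho/b)\,dt\Big|>\delta\right)=0$$

The quantity $m_n(\rho)$ does not involve $R$. The case $\rho=y=1$ therefore shows that $\Gamma(R,\lambda)$ is Cauchy as $R\to\infty$. The general case follows by dominated convergence. □

**4.4.** The induced regularizor is

$$\mathscr R_\lambda(\rho)=\lambda\,d(\rho,x^*)-\int\Phi_\lambda(\rho,y)\,dt \tag{17}$$

In particular, $\mathscr R_0(\rho)=-\Theta(0)\int\rho^py^{-p/2}$.

*Lemma*

The function $\Theta$ depends only on $\sigma$. It is finite, convex, non-increasing and strictly positive on $[0,\infty)$. The functional $\mathscr R_\lambda$ is continuous and strictly convex on each set $\mathscr S(\rho)$.

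*Proof*

All properties of $\Theta$ except positivity are inherited from $\Gamma$. Take a real even Schwartz function $f\ne0$ with $\|f\|_1\le1$ and $\hat f$ supported in $1\le|\xi|\le2$. The multiplier $K_R$ with symbol $\hat f(j/R)$ is a contraction on $L^\infty$. The stationary Gaussian field $g=R^{a-D/2}K_RS^*W$ has variance tending to $\int|\sigma\hat f|^2>0$.

For $0<\theta\le1$, test the infimum defining $\Gamma$ with $X=1+\theta K_R(\operatorname{sign}g)$. The linear term is $\theta\int|g|$, the quadratic term is at most $C\theta^2$, and $h(X)\le\theta^2$. Thus $\Theta(\lambda)\ge c\theta-(C+\lambda)\theta^2$, which is positive for small $\theta$.

By (8) and the convexity of $e$ in $r$, the function $\Phi_\lambda(\cdot,w)$ is concave. Moreover, $\Phi_\lambda$ is continuous, including at $r=0$, because $\Theta$ is bounded. Strict convexity comes from $d(\cdot,x^*)$ if $\lambda>0$, and from the power $p<1$ if $\lambda=0$. □

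## 5. CONVERGENCE AND CONVERGENCE RATES

**5.1.** We first remove the constraint on the suppressed frequencies.

*Proposition*

Let $\rho$ be positive and continuous, let $0\le\lambda_n\to\lambda<\infty$, and put

$$\mathscr E_n(x)=Q_n(U_\rho(x))+\lambda_nd(x,x^*),\qquad x\ge0$$

Then $\inf\mathscr E_n\to\min_{\mathscr S(\rho)}\mathscr R_\lambda$. If $\mathscr E_n(z_n)\le\inf\mathscr E_n+o_P(1)$, then $z_n$ converges weakly to the minimizer of $\mathscr R_\lambda$ on $\mathscr S(\rho)$. The same holds with $\varepsilon_n^{-1}G_n(\ell^aU)$ in place of $Q_n(U)$.

*Proof*

For $v\in\ker A$, let $\Psi_n(v)=\inf\{\mathscr E_n(x):P_Z(x-\rho)=v\}$. This is a finite convex function. If $\rho'=\rho+v$ is strictly positive, then $U_{\rho'}=U_\rho$ and

$$d(x,x^*)=d(x,\rho')+d(\rho',x^*)+\langle\ln(\rho'/x^*),x-\rho'\rangle$$

By Lemma 3.4(iii), only $x$ with $\|U_\rho(x)\|=O_P(1)$ matter. For these, the mass is bounded in probability and each Fourier coefficient of $x-\rho'$ tends to zero uniformly. The last term above therefore tends to zero uniformly. Proposition 4.3 gives $\Psi_n(v)\to\mathscr R_\lambda(\rho+v)$.

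Every subsequence has a further subsequence along which, almost surely, the following hold:

- this convergence holds on a countable dense set of interior points $v$;
- $Az_n\to A\rho$ in $L^2$;
- $\mathscr E_n(z_n)-\inf\mathscr E_n\to0$.

By convexity, $\Psi_n$ then converges locally uniformly on the interior of $\mathscr S(\rho)-\rho$ [24, Theorem 10.8]. In particular, $\limsup\inf\mathscr E_n\le\min_{\mathscr S(\rho)}\mathscr R_\lambda$.

The masses of $z_n$ are bounded, and each weak cluster point has the form $\rho+v\in\mathscr S(\rho)$. Along the corresponding subsequence, $v_n=P_Z(z_n-\rho)\to v$. For $0<\theta<1/2$, convexity gives

$$\mathscr E_n(z_n)\ge\Psi_n(v_n)\ge2\Psi_n((1-\theta)v_n)-\Psi_n((1-2\theta)v_n)$$

Both $(1-\theta)v$ and $(1-2\theta)v$ are interior points. Letting $n\to\infty$ and then $\theta\to0$ gives $\liminf\mathscr E_n(z_n)\ge\mathscr R_\lambda(\rho+v)$. Hence $\rho+v$ is the unique minimizer, and the infima converge. The last assertion follows from Lemma 3.4(ii)–(iii). □

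**5.2.** Let $\rho_\lambda$ be the minimizer of $\mathscr R_\lambda$ on $\mathscr S$, and let $\rho_\infty$ be the minimizer of $d(\cdot,x^*)$ on $\mathscr S$.

*Theorem*

Assume (A1)–(A4). Let $\alpha_n\ge0$, $\alpha_n\to0$ and $\alpha_n/\varepsilon_n\to\lambda\in[0,\infty]$.

(i) If $\lambda=\infty$, then $\|x_n-\rho_\infty\|_1\to0$.

(ii) If $\lambda<\infty$, then $x_n\to\rho_\lambda$ weakly and $\varepsilon_n^{-1}\mathscr F_n(x_n)\to\mathscr R_\lambda(\rho_\lambda)$. Moreover, $1/\|x_n-\rho_\lambda\|_1=O_P(1)$.

Consequently, for any non-negative sequence $\alpha_n\to0$, the approximations converge in $L^1$ if and only if $\alpha_n/\varepsilon_n\to\infty$.

*Proof*

(i) Proposition 5.1 with $\lambda_n=0$ shows that $G_n(Ax_n-y)\ge-O_P(\varepsilon_n)$. Comparison with $\rho_\infty$ gives

$$d(x_n,x^*)\le d(\rho_\infty,x^*)+o_P(1),\qquad G_n(Ax_n-y)\le C\alpha_n \tag{18}$$

With probability tending to one, the first inequality bounds the mass of $x_n$ from above. The second bounds it away from zero, since $Ax_n\le\|x_n\|_1\max k$. The functions $\ln(Ax/y)$, with $\|x\|_1$ between these bounds, form a precompact set in $C(\mathbb T)$. As $Y_n\to y$ weakly,

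$$d(y,Ax_n)=G_n(Ax_n-y)+\int\ln(Ax_n/y)\,d(Y_n-y)\to0$$

Lower semicontinuity and (18) imply that $x_n\to\rho_\infty$ weakly. Norm convergence follows as in [25]. Namely, for $z_n=(x_n+\rho_\infty)/2$,

$$d(x_n,z_n)+d(\rho_\infty,z_n)=d(x_n,x^*)+d(\rho_\infty,x^*)-2d(z_n,x^*)\le o_P(1)$$

One concludes with the inequality $\|u-v\|_1^2\le(\frac23\|u\|_1+\frac43\|v\|_1)\,d(u,v)$ [1, Lemma 3.3].

(ii) The first two assertions are Proposition 5.1 with $\rho=\bar x$. Put $U_n=U_{\rho_\lambda}(x_n)=U_{\bar x}(x_n)$, so that $\|U_n\|_s=O_P(1)$. Convergence of the minimum values and lower semicontinuity of $d(\cdot,x^*)$ give

$$\langle\Xi,U_n\rangle\ge c_0-o_P(1),\qquad c_0=\int\Phi_\lambda(\rho_\lambda,y)\,dt>0$$

Let $\Xi_L$ be the part of $\Xi$ with $1/L\le\ell|m|\le L$. Then $\limsup_n\mathbb E\|\Xi-\Xi_L\|_{-s}^2\to0$ as $L\to\infty$. Hence $\langle\Xi_L,U_n\rangle\ge c_0/2$ with probability as close to one as desired, for large $L$ and $n$.

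Put $g=\ell^{-a}A^*\Xi_L$. By Lemma 3.4(i), $\mathbb E\|g\|_{L^4}^4\le C_L$. Let $v$ be a de la Vallée Poussin mean of $x_n-\rho_\lambda$ that preserves the frequencies $|m|\le L/\ell$. Then $\|v\|_1\le C\|x_n-\rho_\lambda\|_1$, and $\|v\|=O_P(1)$ by Lemma 3.3. Hölder's inequality gives

$$\langle\Xi_L,U_n\rangle=\langle g,v\rangle\le\|g\|_{L^4}\|v\|^{1/2}\|v\|_1^{1/2}=O_P(1)\,\|x_n-\rho_\lambda\|_1^{1/2}$$

This proves the third assertion.

If $\alpha_n/\varepsilon_n$ does not tend to infinity, then (ii) applies along a subsequence and excludes any $L^1$ limit. □

*Remark*

The solution $\rho_0$ maximizes $\int\rho^pw^{1-p}$, where $w=y^{-D/(2a-D)}$. Since all solutions have the same mass, it minimizes the Rényi divergence of order $p$ from the normalized weight $w$. The order and the prior are thus both fixed by the problem, and neither depends on $x^*$. For example, if $x^*$ is a positive solution other than $\rho_0$, then $\rho_\infty=x^*\ne\rho_0$.

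**5.3.** The induced regularizor also governs the error of maximum likelihood, including when (1) has a unique solution.

*Corollary*

Assume (A1)–(A4) and $\alpha_n=0$. Put $T=\Theta(0)\max_{\rho\in\mathscr S}\int\rho^py^{-p/2}\,dt>0$.

(i) The log-likelihood ratio $\Lambda_n=-nG_n(Ax_n-y)$ satisfies $n^{-D/(2a+D)}\Lambda_n\to T$.

(ii) $\displaystyle n^{2a/(2a+D)}\,d(y,Ax_n)\to\frac{2a-D}{2a+D}\,T$.

(iii) If $A$ is injective, then for every continuous $f$,

$$\varepsilon_n^{-1}\Big\langle A^*\Big(1-\frac{Y_n}{Ax_n}\Big),f\Big\rangle\to p\,\Theta(0)\int f\,\bar x^{\,p-1}y^{-p/2}\,dt$$

*Proof*

(i) This is Theorem 5.2(ii) with $\lambda=0$.

(ii) Let $U_n=U_{\bar x}(x_n)$ and $I_n=\frac12\int U_n^2/y$. Then $Q_n(U_n)\to-T$. For $\kappa>0$, Proposition 5.1 with $\rho=\kappa\bar x$ gives

$$\kappa\big(Q_n(U_n)+(\kappa-1)I_n\big)=Q_n(\kappa U_n)\ge-\kappa^pT-o_P(1)$$

Hence $(\kappa-1)I_n\ge(1-\kappa^{p-1})T-o_P(1)$. Letting $\kappa\to1$ from either side yields $I_n\to(1-p)T$. Since $\ell^a\|U_n\|_\infty\to0$, we have $d(y,Ax_n)=\varepsilon_nI_n(1+o_P(1))$.

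(iii) Let $g_n=A^*(1-Y_n/Ax_n)$. Optimality gives $\langle g_n,x-x_n\rangle\ge0$ for all $x\ge0$. By convexity of $G_n$, for positive continuous $\rho$,

$$\inf_{x\ge0}G_n(A(x-\rho))\ge G_n(Ax_n-y)-\langle g_n,\rho-\bar x\rangle$$

Divide by $\varepsilon_n$ and apply Proposition 5.1 to obtain

$$\varepsilon_n^{-1}\langle g_n,\rho-\bar x\rangle\ge\Theta(0)\int(\rho^p-\bar x^p)\,y^{-p/2}\,dt-o_P(1)$$

Take $\rho=\bar x\pm\theta f$ and let $\theta\to0$. □

Part (iii) is the weak, limiting form of the Euler–Lagrange equation for the KL residual with the penalty $-\varepsilon_n\Theta(0)\int x^py^{-p/2}$, although no penalty was imposed.

## 6. SEVERELY ILL-POSED PROBLEMS

As $a\to\infty$, one has $p\to0$ and $(\rho^p-1)/p\to\ln\rho$. This suggests that very smooth kernels induce Burg's entropy. We prove this under the following replacement for (A4), which includes periodized Gaussians.

(A5) $D=1$, and $|\hat k(m)|\,e^{\beta|m|^\gamma}$ is bounded above and away from zero for $m\notin Z$, where $\beta>0$ and $\gamma>1$.

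We let $n\to\infty$ through exposures for which there are integers $M=M_n\to\infty$ with

$$\sqrt n\,|\hat k(M-1)|\to\infty,\qquad\sqrt n\,|\hat k(M)|\to0 \tag{19}$$

It suffices that $\ln n$ lie between $2\beta(M-1)^\gamma$ and $2\beta M^\gamma$, at distance at least $M^{(\gamma-1)/2}$ from both. Such $n$ form a set of logarithmic density one. No claim is made for the remaining exposures.

*Theorem*

Assume (A1)–(A3), (A5) and (19), and let $0\le\alpha_n\le n^{-1-\tau}$ for some $\tau>0$. Then $x_n$ converges weakly to the unique maximizer of $\int\ln\rho\,dt$ on $\mathscr S$. Equivalently, the limit minimizes $d(1,\rho)$ on $\mathscr S$.

*Proof*

Put $\mathscr G(\rho)=\exp\int\ln\rho$. It is upper semicontinuous on $\mathscr S$ and positive at $\bar x$. By strict concavity of the logarithm, it has a unique maximizer. Its maximum is also its supremum over the strictly positive solutions. From (A5) and (19), $M=o(\ln n)$ and $|\hat k(M)|=n^{-1/2-o(1)}$.

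*Step 1: quadratic approximation.* Let $\xi=(Y_n-y)/y$, so that $\|\xi\|_{H^{-1}}=O_P(n^{-1/2})$. Put $Q(u)=\frac12\int u^2/y-\langle\xi,u\rangle$.

Consider $u=Ax-y$ with $x\ge0$ and $\|u\|\le r_n:=n^{-1/2}\ln^2n$. The mass of $x$ is bounded, so $|\hat u(m)|\le C|\hat k(m)|$. Splitting the frequencies at $|m|=\ln n$ gives $\|u\|_{H^1}\le Cn^{-1/2}\ln^3n$. The expansion used in Lemma 3.4 shows that, uniformly in such $u$,

$$G_n(u)=Q(u)+O_P(n^{-3/2}\ln^9n)$$

When $\|u\|=r_n$, one has $Q(u)\ge cn^{-1}\ln^4n-O_P(n^{-1}\ln^3n)$. By convexity and comparison with $\bar x$, the function $u_n=Ax_n-y$ satisfies $\|u_n\|<r_n$ with probability tending to one.

*Step 2: the first unresolved frequency.* Let $E$ be the space of real trigonometric polynomials with spectrum in $\{|m|<M\}\setminus Z$. Let $\Pi$ be the orthogonal projection onto $E$ in $L^2(dt/y)$. Let $\tilde u$ minimize $Q$ on $E$, and put $\tilde\xi=\xi-\tilde u/y$. Then

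$$\langle\tilde u,f\rangle=\langle\xi,\Pi(yf)\rangle,\qquad\langle\tilde\xi,f\rangle=\langle\xi,f-\Pi f\rangle$$

Since $\operatorname{Var}\langle\xi,f\rangle=n^{-1}\int f^2/y$, every Fourier coefficient of $\tilde u$ and of $\tilde\xi$ has mean square at most $C/n$.

For $f=\cos2\pi Mt$, one has $\|f-\Pi f\|\ge\|f\|$ and $\|f-\Pi f\|_\infty=O(\sqrt M)$. By the central limit theorem, $1/|\sqrt n\langle\tilde\xi,f\rangle|=O_P(1)$. Therefore the quantity

$$z_n=\hat k(M)\,\langle\tilde\xi,e^{2\pi iMt}\rangle$$

has exact order $|\hat k(M)|/\sqrt n=n^{-1-o(1)}$ in probability.

The distribution $\tilde\xi$ annihilates $E$. Also, $\sum_{m>M}|\hat k(m)|=o(|\hat k(M)|)$, and the Fourier coefficients of $\bar x$ tend to zero. Expanding $Q$ around $\tilde u$ thus gives, uniformly for $u=Ax-y$ as in Step 1,

$$G_n(u)=Q(\tilde u)+\frac12\int\frac{(u-\tilde u)^2}{y}\,dt-2\operatorname{Re}\big(z_n\hat x(M)\big)+o_P(|z_n|) \tag{20}$$

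Note also that $\alpha_n$ and $|\hat k(M)|^2$ are $o_P(|z_n|)$.

*Step 3: a competitor.* Fix a strictly positive $\rho\in\mathscr S$ and $\delta>0$. Approximate $\ln\rho$ from below by a trigonometric polynomial, and exponentiate its analytic completion. This gives a smooth zero-free function $f$ with spectrum in $m\ge0$, $|f|<\rho$ and $\hat f(0)\ge\mathscr G(\rho)-\delta$. For $|\theta|=1$, consider

$$X=\rho+2\operatorname{Re}\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)\theta^je^{2\pi ijMt}f_j$$

If $f_j=|f|(f/|f|)^j$, positivity of the Fejér kernel gives $X\ge\rho-|f|>0$. Replace $f_1=f$ by a Fourier partial sum, and the other $f_j$ by trigonometric polynomials. If these approximations are close enough, $X$ is bounded above and away from zero, uniformly in $M$ and $\theta$. For large $M$, the spectrum of $X-\rho$ lies in $|m|\ge M$, and its coefficient at $M$ is $\theta\hat f(0)J/(J+1)$.

Let $v\in E$ solve $Av=\tilde u$. Then $\|v\|_\infty=O_P\big(1/(\sqrt n\,|\hat k(M-1)|)\big)=o_P(1)$. With probability tending to one, $x=X+v$ is non-negative and has bounded entropy. For this $x$, one has $\|u-\tilde u\|\le C|\hat k(M)|$ and $\|\tilde u\|=O_P(\sqrt{M/n})$, so (20) applies.

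Choose $\theta=\bar z_n/|z_n|$ and $J$ large. The inequality $\mathscr F_n(x_n)\le\mathscr F_n(x)$ and (20) yield

$$|\hat x_n(M)|\ge\mathscr G(\rho)-2\delta-o_P(1),\qquad\|u_n-\tilde u\|^2=O_P(|z_n|)=o_P(1/n)$$

Since $\rho$ and $\delta$ are arbitrary, the first estimate gives $|\hat x_n(M)|\ge\max_{\mathscr S}\mathscr G-o_P(1)$. The second estimate and (19) give $\hat x_n(M-j)\to0$ for every fixed $j\ge1$.

*Step 4: identification of the limit.* Pass to a subsequence along which these relations, and $u_n\to0$, hold almost surely. Let $\rho'\in\mathscr S$ be a weak cluster point of $x_n$. For $P(t)=1+\sum_{j=1}^Lc_je^{2\pi ijt}$, positivity of $x_n$ gives

$$\Big|\int e^{-2\pi iMt}P^2\,dx_n\Big|\le\int|P|^2\,dx_n$$

The integral on the left is $\hat x_n(M)+o(1)$. Hence $\max_{\mathscr S}\mathscr G\le\int|P|^2\rho'\,dt$ for every such $P$. Szegő's theorem [22] states that the infimum of the right-hand side over $P$ equals $\mathscr G(\rho')$. Thus $\rho'$ is the maximizer of $\mathscr G$, which completes the proof. □
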